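# The cost of a Boltzmann sample point for Lipschitz objectives on convex bodies

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine how many function evaluations are needed, in the worst case, to sample approximately from the Boltzmann distribution of a Lipschitz objective function. For every convex body, norm and temperature, the answer is the reciprocal of an overlap, namely the mass that one best chosen distribution is guaranteed to share with every admissible Boltzmann distribution. This holds up to a factor polynomial in the dimension and in the logarithms of the other parameters. It also holds for binary vectors under the Hamming distance. Only function evaluations are counted. The bound is attained by a Metropolis chain with restarts, run at a fixed temperature. For the Euclidean ball and the binary cube we give the restart distribution and the exponent explicitly at all temperatures.

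**Keywords** Simulated annealing · Adaptive search · Boltzmann distribution · Query complexity · Needle decomposition

## 1 Introduction

Adaptive search, introduced by Romeijn and Smith [14], models simulated annealing as a sequence of draws from Boltzmann distributions. Shen, Kiatsupaibul, Zabinsky and Smith [16] derived a cooling schedule under which the expected number of draws is linear in the dimension for Lipschitz objectives. They keep the temperature as high as they can, because colder distributions are harder to sample, and they leave open how the draws are to be produced. Their result therefore counts an operation whose cost is unknown.

Several parts of this cost are understood. For linear objectives it is polynomial [7]. Importance sampling needs a number of points exponential in a Kullback–Leibler divergence [3]. When only the range of the objective is restricted, simple Monte Carlo is essentially optimal for the related integration problem [13]. Holzmüller and Bach [6] found optimal rates for smooth objectives on a cube, with constants that depend on the dimension. He and Zhang [5] found the complexity for smooth potentials up to a constant in the exponent.

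The closest work is [19], on Lipschitz perturbations of the standard Gaussian measure. It determines the exponent of the worst case over all dimensions, and shows that exact sampling costs only a constant factor more than approximate sampling. The high temperature limit of our formula for the ball is the counterpart of that problem, and we claim no priority for this limit.

In this paper, we determine the cost of an approximate Boltzmann point, up to a polynomial factor, on each convex body in each dimension and at each temperature. The lower bound applies to all black-box algorithms, including simulated annealing with any cooling schedule and candidate generator. The upper bound rests on a new isoperimetric inequality. It shows that every region in which a Metropolis chain can be trapped, if it carries appreciable Boltzmann mass, is reached often enough by restarts.

## 2 Boltzmann sampling for continuous and discrete problems

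We consider a continuous and a discrete program. The continuous problem is

$$\textbf{(P1)}\qquad \max f(x)\quad\text{s.t. } x\in S,$$

where $S\subset\mathbb R^n$ is compact and convex with nonempty interior, and $|f(x)-f(y)|\le K\|x-y\|$ for some norm $\|\cdot\|$. Let $\rho$ be the diameter of $S$ in this norm, and let $\|\cdot\|_*$ be the dual norm. The discrete problem is

$$\textbf{(P2)}\qquad \max f(x)\quad\text{s.t. } x\in S=\{0,1\}^n,$$

where $f$ satisfies the same condition with $\|\cdot\|=\|\cdot\|_1$. The integer boxes of [16] are treated in Corollary 1.

Let $\mu$ be the uniform probability on $S$. Densities and unmarked integrals are taken with respect to $\mu$, and $C$ denotes absolute constants. At temperature $T$ the Boltzmann density is $e^{f/T}/Z$, where $Z=\int e^{f/T}$. With $\beta=K/T$, the possible Boltzmann densities form the set

$$\mathcal B_\beta=\Big\{u>0:\ \int u=1,\ \ |\ln u(x)-\ln u(y)|\le\beta\|x-y\|\ \text{ for all }x,y\in S\Big\},$$

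which is compact in the supremum norm.

An algorithm knows $S$, the norm, $K$ and $T$. It may use randomness and may choose its evaluation points adaptively. Let $Q_\varepsilon$ be the least number of evaluations of $f$ with which some algorithm returns, for every admissible $f$, a point whose law is within total variation distance $\varepsilon$ of the Boltzmann distribution. Throughout, $0<\varepsilon\le 1/4$.

### 2.1 Characterization of the cost

**Definition 1** For a probability density $q$ on $S$, put

$$\omega(q)=\min_{u\in\mathcal B_\beta}\int\min(u,q),\qquad \omega^*=\sup_q\omega(q).$$

We call $\omega(q)$ the *overlap* of $q$. It depends only on $q$, the geometry and $K/T$. For every set $A$,

$$\int\min(u,q)\le\int_A q+\int_{S\setminus A}u, \tag{1}$$

with equality when $A=\{u>q\}$.

**Theorem 1** *For (P1) and (P2), at every temperature,*

$$\frac1{8\omega^*}-1\ \le\ Q_\varepsilon\ \le\ \frac{\Delta}{\omega^*},$$

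*where $\Delta=Cn^3\big(n\ln(2+\beta\rho)+\ln(1/\varepsilon)\big)^4$ for (P1), and $\Delta=Cn^2\big(n+\ln(1/\varepsilon)\big)^3$ for (P2).*

We have not tried to optimize $\Delta$.

### 2.2 The restart algorithm

Fix a *restart density* $q$, with $q\equiv1$ for (P2), and write $\omega=\omega(q)$.

We first define a local candidate generator $R$. For (P2), it flips one uniformly chosen coordinate. For (P1), John's theorem gives a Euclidean norm $|\cdot|$ with $\|v\|\le|v|\le\sqrt n\|v\|$. Let $k$ be the Lebesgue probability density on $\mathbb R^n$ proportional to $(1-4\beta^2|v|^2)_+^2$. From $x$, draw $y$ with density $k(y-x)$, and then draw the candidate $x'$ from the law proportional to $k(y-x')\mu(dx')$. This is a bounded-step version of the generators in [9, 11]. In both cases $\mu(dx)R(x,dx')$ is symmetric, and no evaluation of $f$ is involved.

Following Brockwell and Kadane [1], we add an artificial state $\circ$ to $S$. For $\lambda>0$, put $w=\lambda e^{f/T}$. A step of the *$\lambda$-chain* is as follows.

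- With probability $1/2$, do nothing.
- With probability $1/4$, make a local move. From $x\in S$, draw $x'$ from $R(x,\cdot)$ and accept it with probability $\min(1,w(x')/w(x))$. From $\circ$, do nothing.
- With probability $1/4$, attempt a switch. From $\circ$, draw $x$ from $q$ and accept it with probability $\min(1,w(x)/q(x))$. From $x\in S$, move to $\circ$ with probability $\min(1,q(x)/w(x))$.

Each step needs at most one new evaluation. Define

$$L=2+n\ln(1+2\beta\rho)+\ln(1/\omega),\qquad \Gamma=\begin{cases}22000\,n^3L&\text{for (P1)},\\ 44\,n^2&\text{for (P2)},\end{cases}$$

$$N=\Big\lceil\frac2\omega\ln\frac4\varepsilon\Big\rceil,\quad M=\Big\lceil3\ln\frac4\varepsilon\Big\rceil,\quad J=\Big\lceil\log_2\frac{8N}{\omega\varepsilon}\Big\rceil,\quad t=\Big\lceil\frac{4\Gamma}\omega\ln\frac{4M(J+1)}\varepsilon\Big\rceil .$$

**Restart Sampler (RS)**

**Step 0** Draw $x_1,\dots,x_N$ independently from $q$. Set $W=\max_i e^{f(x_i)/T}/q(x_i)$, $\lambda_0=\omega/(2W)$ and $j=0$.

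**Step 1** Make up to $M$ independent runs of the $\lambda_j$-chain, each starting at $\circ$ and lasting $t$ steps. If a run ends in $S$, return its final point and stop.

**Step 2** If $j=J$, return an arbitrary point. Otherwise set $\lambda_{j+1}=2\lambda_j$, increase $j$ by one and go to Step 1.

## 3 An analytical bound on the cost

### 3.1 Worst case functions

The worst case function of [16] is a cone standing on a plateau. For a general region, a minimax argument selects the shapes of both the peak and the plateau.

**Theorem 2** *On any compact metric space with a probability measure $\mu$, we have $Q_\varepsilon\ge1/(8\omega^*)-1$.*

*Proof* We may assume $\omega^*<1/8$. For a probability $\mathbb P$ on $\mathcal B_\beta$, the quantity $\mathbb E\int\min(u,q)$ is concave in $q$, and is linear and weakly continuous in $\mathbb P$. The set of such $\mathbb P$ is convex and compact. By the minimax theorem [4], there is a $\mathbb P$ with

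$$\mathbb E\int\min(u,q)\le\omega^*\quad\text{for every density } q. \tag{2}$$

Put $\theta=4\omega^*$ and define the pointwise quantile

$$u_0(x)=\sup\{s:\ \mathbb P(u(x)\ge s)\ge\theta\}.$$

Then $\mathbb P(u(x)>u_0(x))\le\theta\le\mathbb P(u(x)\ge u_0(x))$ for every $x$. The inequality $u(y)\le e^{\beta\|x-y\|}u(x)$ holds for all $u\in\mathcal B_\beta$, so it passes to quantiles. Hence $\ln u_0$ is $\beta$-Lipschitz.

Let $a=\int u_0$. Taking $q=u_0/a$ in (2) gives $\omega^*\ge\theta\int\min(u_0,q)=\theta\min(a,1)$. Therefore $a\le1/4$.

Now define the $K$-Lipschitz functions

$$f_0=T\ln u_0,\qquad f_u=T\ln\max(u,u_0).$$

They agree outside $A_u=\{u>u_0\}$. The normalizing constant of $f_u$ is at least one, so its Boltzmann distribution gives $S\setminus A_u$ mass at most $a\le1/4$. A correct algorithm run on $f_u$ must thus return a point of $A_u$ with probability at least $1/2$.

Suppose it uses $Q$ evaluations. Draw $u$ from $\mathbb P$, and run the algorithm on $f_0$ and on $f_u$ with the same random numbers. On $f_0$, its evaluation points and its output are independent of $u$, so each lies in $A_u$ with probability at most $\theta$. If none does, the two runs coincide and the output misses $A_u$. Hence $(Q+1)\theta\ge1/2$. □

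### 3.2 An isoperimetric inequality

Put $P_\beta(A)=\max_{v\in\mathcal B_\beta}\int_Av$. The next lemma says that on a convex body a function can put more of its mass on $A$ than any Boltzmann density does only by violating the Lipschitz condition. Moreover, the violation is measured on average, not at the worst point.

**Lemma 1** *For (P1), every Borel set $A\subseteq S$ and every Lipschitz $g\ge0$ satisfy*

$$\int_Ag\ \le\ P_\beta(A)\int g+\frac n\beta\int\big(\|\nabla g\|_*-\beta g\big)_+ . \tag{3}$$

*Proof* See Appendix A. □

For the discrete analogue, let $x^i$ be $x$ with coordinate $i$ flipped, and put

$$p=\frac{e^\beta}{1+e^\beta},\qquad \bar\omega_\beta=\sum_{j=0}^n\binom nj\min\big(2^{-n},\,p^j(1-p)^{n-j}\big).$$

**Lemma 2** *For (P2) and every $A\subseteq S$, there is a $P\in[0,1]$ with $1-P\ge\bar\omega_\beta-\mu(A)$ such that every $g\ge0$ satisfies*

$$\int_Ag\ \le\ P\int g+(1-p)\sum_{i=1}^n\int\big(g(x)-e^\beta g(x^i)\big)_+ . \tag{4}$$

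*Moreover, $\omega^*=\omega(1)=\bar\omega_\beta$.*

*Proof* See Appendix B. □

We shall apply these lemmas at a slightly larger value of $\beta$. This changes the overlap by only a constant factor.

**Lemma 3** *For (P1), every $v\in\mathcal B_\beta$ satisfies $v\le e(1+\beta\rho)^n$. If $\beta'=\beta(1+1/L)$, then $\int\min(v,q)\ge\omega/12$ for every $v\in\mathcal B_{\beta'}$.*

*Proof* Contract $S$ towards a maximizer of $v$ by the factor $1/(1+\beta\rho)$. The image has measure $(1+\beta\rho)^{-n}$, and $v\ge e^{-1}\max v$ on it. This proves the first claim.

Let $v\in\mathcal B_{\beta'}$ and $s=L/(L+1)$, so that $u=v^s/\int v^s$ belongs to $\mathcal B_\beta$. Since $\beta'\le2\beta$, the first claim gives $v\le e^{L+1}$. Hence $v^s\ge v/e$ and $u\le ev^s$.

Where $v\ge e^{-(L+1)}$ we have $v^s\le ev$, and elsewhere $v^s\le e^{-L}$. Thus $u\le e^2v+e^{1-L}\le e^2v+\omega/e$. It follows that $\omega\le e^2\int\min(v,q)+\omega/e$, which proves the second claim. □

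For the target density $u\in\mathcal B_\beta$, define

$$V(h)=\int h^2\min(u,q),\qquad D(h)=\frac12\iint\big(h(x')-h(x)\big)^2\min\big(u(x),u(x')\big)R(x,dx')\mu(dx).$$

These are the Dirichlet forms of the switches and of the local moves. Spectral gap bounds for tempering also involve an overlap, but they assume good mixing within each mode [18]. The following theorem needs no such assumption.

**Theorem 3** *For (P1) and (P2), every $u\in\mathcal B_\beta$ and every bounded measurable $h$ satisfy*

$$\omega\int h^2u\ \le\ \Gamma\,\big(V(h)+D(h)\big). \tag{5}$$

*Proof* Normalize so that $\int h^2u=1$, and put

$$H=(|h|-\tfrac12)_+,\qquad g=uH^2,\qquad A=\{|h|>\tfrac12,\ u>q\}.$$

The triangle inequality in $L^2(u\mu)$ gives $\int g\ge1/4$. On $A$ we have $q\le4h^2\min(u,q)$. Off $A$ we have $g\le h^2\min(u,q)$. Hence

$$\frac14\int_Aq+\int_{S\setminus A}g\le V(h).$$

Suppose that $\int_Ag\le P\int g+E$, where $P\le1$ and $1-P\ge\omega'-\int_Aq$. Then $\int_{S\setminus A}g\ge(1-P)/4-E$, and so

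$$\omega'/4\le V(h)+E. \tag{6}$$

*The discrete case.* Apply Lemma 2 at $\beta'=\beta+1/n$. The densities proportional to $e^{\beta\sum x_i}$ and $e^{\beta'\sum x_i}$ differ by a factor of at most $e$, so we may take $\omega'=\omega/e$. Since $e^\beta u(x^i)\ge u(x)$,

$$g(x)-e^{\beta'}g(x^i)\le u(x)\Big(H(x)^2-\big(1+\tfrac1n\big)H(x^i)^2\Big)\le(n+1)\,u(x)\big(h(x)-h(x^i)\big)^2 .$$

Also $u(x)/(1+e^{\beta'})\le\min(u(x),u(x^i))$. Therefore $E\le2n(n+1)D(h)$, and (6) implies (5).

*The continuous case.* Assume first that $h$ is Lipschitz, and apply Lemma 1 at $\beta'=\beta+\eta$, where $\eta=\beta/L$. By (1) and Lemma 3, we may take $\omega'=\omega/12$. Almost everywhere,

$$\|\nabla g\|_*-\beta'g\le u\big(2H\|\nabla h\|_*-\eta H^2\big)\le u\|\nabla h\|_*^2/\eta .$$

By (6) and homogeneity, every Lipschitz $h$ therefore satisfies

$$\omega\int h^2u\le48V(h)+\frac{48nL}{\beta^2}\int\|\nabla h\|_*^2\,u. \tag{7}$$

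For bounded measurable $h$, put

$$\tilde h(x)=\int h(x')R(x,dx'),\qquad r(x)=\int\big(h(x')-h(x)\big)^2R(x,dx').$$

Then $(\tilde h-h)^2\le r$. A local step has length at most $1/\beta$, so $\int ru\le2eD(h)$.

Let $\bar h(y)$ be the conditional mean of $h(x')$ given the intermediate point $y$. Then $\tilde h(x)=\int k(y-x)\bar h(y)\,dy$ is continuously differentiable, and

$$\nabla\tilde h(x)=-\int\nabla k(y-x)\big(\bar h(y)-h(x)\big)\,dy .$$

Direct integration gives $\int(\partial_\xi k)^2/k\,dy=8(n+4)\beta^2$ for each Euclidean unit vector $\xi$. By the Cauchy–Schwarz and Jensen inequalities,

$$\|\nabla\tilde h\|_*^2\le n|\nabla\tilde h|^2\le8n(n+4)\beta^2\,r .$$

Apply (7) to $\tilde h$, and use $h^2\le2\tilde h^2+2r$ and $\tilde h^2\le2h^2+2r$. This gives

$$\omega\int h^2u\le192V(h)+\big(194+768n^2(n+4)L\big)\int ru .$$

Since $L\ge2$, inequality (5) follows. □

### 3.3 Calculation of the cost of the restart algorithm

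**Theorem 4** *For (P1) with any restart density $q$, and for (P2) with $q\equiv1$, the output of RS is within total variation distance $\varepsilon$ of the Boltzmann distribution. RS uses at most $C\,\Gamma\,\omega^{-1}\ln^3\big(2/(\omega\varepsilon)\big)$ evaluations.*

*Proof* The number of evaluations is at most $N+(J+1)Mt$, which has the stated order.

Let $u$ be the Boltzmann density and $z=\lambda Z$, so that $w=zu$. The $\lambda$-chain is lazy and is reversible with respect to $(\delta_\circ+zu\mu)/(1+z)$.

Suppose $z\le1$, so that $\min(zu,q)\ge z\min(u,q)$. For a bounded function $h$ with $h(\circ)=0$, Theorem 3 shows that the Dirichlet form of the chain is at least

$$\frac z{4(1+z)}\big(V(h)+D(h)\big)\ \ge\ \frac\omega{4\Gamma}\cdot\frac z{1+z}\int h^2u\ \ge\ \frac\omega{4\Gamma}\operatorname{Var}(h).$$

The spectral gap is thus at least $\omega/(4\Gamma)$. The chi-square divergence of the initial state $\circ$ from the stationary law is $z\le1$. After $t$ steps, the total variation distance is therefore at most $\varepsilon/(4M(J+1))$.

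Next consider Step 0. For $x$ drawn from $q$, the variable $Y=u(x)/q(x)$ satisfies $\mathbb EY\le1$ and $\mathbb E\min(Y,1)\ge\omega$. Hence $\Pr(Y\ge\omega/2)\ge\omega/2$. Together with Markov's inequality, this shows that

$$\omega Z/2\le W\le4NZ/\varepsilon$$

except with probability $\varepsilon/2$. On this event, the numbers $z_j=\lambda_jZ$ satisfy $\omega\varepsilon/(8N)\le z_0\le1$. So there is a $j^*\le J$ with $z_{j^*}\in[1/2,1]$.

Replace the end point of every run with $j\le j^*$ by an exact stationary sample. By coupling, this changes the output law by at most $\varepsilon/4$. A stationary sample that lies in $S$ has density exactly $u$. At $j=j^*$, each sample lies in $S$ with probability at least $1/3$. The probability of passing $j^*$ without stopping is thus at most $(2/3)^M\le\varepsilon/4$. The errors add up to at most $\varepsilon$. □

*Proof of Theorem 1* The lower bound is Theorem 2. For (P1), choose $q$ with $\omega(q)\ge\omega^*/2$. Every density $u$ satisfies $\min(u,1)\ge u/\max u$, so Lemma 3 gives $\omega^*\ge e^{-1}(1+\beta\rho)^{-n}$. Hence $L\le Cn\ln(2+\beta\rho)$. For (P2), Lemma 2 gives $\omega(1)=\omega^*\ge2^{-n}$. Theorem 4 now gives the upper bound in both cases. □

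**Corollary 1**

(i) *Replace $\mu$ in (P1) by any log-concave probability with support $S$. Then Theorem 1 holds with $\Delta=C(1+n^2\beta^2\rho^2)\big(\beta\rho+\ln(1/\varepsilon)\big)^3$.*

(ii) *Let $S$ be the set of integer points in a box of largest width $\rho$, and let $f$ be $K$-Lipschitz for $\|\cdot\|_\infty$. Then Theorem 1 holds with $\Delta=Ce^{4\beta}n^3\big(n\ln(2+\rho)+\ln(1/\varepsilon)\big)^4$. A factor exponential in $\beta$ is necessary here.*

(iii) *For (P1) and (P2), the bounds of Theorem 1 with $\varepsilon=1/4$ also hold for estimating $Z$ within a factor $3/2$ with probability $3/4$.*

*Proof* See Appendix D. □

## 4 Explicit results

### 4.1 The Euclidean ball

Let $S$ be a Euclidean ball of radius $R_0$, with the Euclidean norm and $n\ge3$. Put $b=\beta R_0/(n-1)$, and define

$$d(r,\theta)=\sqrt{1+r^2-2r\cos\theta},\qquad G(\theta)=\max_{0\le r\le1}re^{-b\,d(r,\theta)},$$

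$$\psi(b)=\min_{0\le\theta\le\pi/2}\big(\theta+\arcsin G(\theta)\big).$$

Let $q_0$ be the density of a point with uniform direction from the centre and uniform distance in $[0,R_0]$. This is one Hit-and-Run step from the centre.

**Theorem 5** *With $B=n+\beta R_0$,*

$$\frac{\sin^{n-1}\psi(b)}{101\,B^3}\ \le\ \omega(q_0)\ \le\ \omega^*\ \le\ 10\,B^4\sin^{n-1}\psi(b).$$

*Moreover, $-\ln\sin\psi(b)\sim b^2/8$ as $b\to0$, and $\psi(b)=(1+\ln b+o(1))/b$ as $b\to\infty$.*

*Proof* See Appendix C. □

For fixed $b>0$, Theorems 1 and 5 give

$$\ln Q_{1/4}=-n\ln\sin\psi(b)+O(\ln n).$$

Since $Q_{1/4}$ is nondecreasing in $\beta$, they also show that polynomially many evaluations suffice if and only if $KR_0/T=O(\sqrt{n\ln n})$. This is the limit for any cooling schedule whose Boltzmann points are to have polynomial cost on all Lipschitz objectives over the ball.

### 4.2 The binary cube

Let $\mathcal H$ be the binary entropy in natural units. The two terms in the minimum defining $\bar\omega_\beta$ cross at $j=\tau n$, where

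$$\tau=\frac1\beta\ln\frac{1+e^\beta}2\ \in\ \big(\tfrac12,\,p\big).$$

For fixed $\beta$, Theorem 1, Lemma 2 and Stirling's formula give

$$\ln Q_{1/4}=n\big(\ln2-\mathcal H(\tau)\big)+O(\ln n).$$

The coefficient of $n$ is the Chernoff information between a fair bit and a bit of bias $p$. Every operation of RS is explicit here, so the same exponent bounds its arithmetic work.

For comparison, consider any method that returns one of $Q$ points drawn without looking at $f$, as importance resampling does. Take $f(x)=-K\|x-z\|_1$ with $z$ uniform. At least half of the Boltzmann mass lies within distance $\lceil(1-p)n\rceil$ of $z$. Such a method therefore needs

$$\ln Q\ge n\big(\ln2-\mathcal H(p)\big)-O(\ln n).$$

At $\beta=1$ this is about $1.117^n$ evaluations, against about $1.030^n$ for RS. As $\beta\to0$, the ratio of the two exponents tends to four.

## 5 Summary and conclusion

Adaptive search treats a Boltzmann point as a unit of work. For Lipschitz objectives on a convex body or the binary cube, we have shown that an approximate Boltzmann point costs $1/\omega^*$ function evaluations in the worst case, up to the factor $\Delta$. A Metropolis chain with restarts attains this cost without changing the temperature. No cooling schedule or candidate generator can reduce it by more than a factor of order $\Delta$.

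Two questions remain. On a general convex body, the best restart density solves a concave maximization problem that does not involve $f$, but we give no efficient method for solving it. Theorem 4 applies in the meantime to any convenient density. We also do not know whether exact samples can be obtained at the same expected cost, as they can in the Gaussian case [19].

## Appendix A

**Proof of Lemma 1**

Every norm is a limit of smaller, strictly convex norms. Passing to a smaller norm does not increase $P_\beta(A)$, and the dual norms converge. We may therefore assume strict convexity. We may also assume $0<\mu(A)<1$.

We use needle decomposition, which originates in the localization method [12]. Let $\varphi$ be 1-Lipschitz on $S$. A *ray* is a maximal nondegenerate segment along which $\varphi$ increases at unit rate.

> *There is a measurable set $\mathcal T$, containing almost every point that lies on a ray, such that each point of $\mathcal T$ lies on exactly one ray. The restriction of $\mu$ to $\mathcal T$ disintegrates as $\int\mu_I\,\nu(dI)$ over the rays. For almost every ray $I$, parametrized by $s=\varphi(x)$, the measure $\mu_I$ has a density $m(s)$ with $m^{1/(n-1)}$ concave (and $m$ constant if $n=1$).*

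The Euclidean case is due to Klartag [8, Theorem 1.4]. The general case is in Cavalletti and Mondino [2, Sect. 3 and Theorem 4.2]. Their theorem applies because a convex body with a strictly convex norm is a non-branching $\mathrm{CD}(0,n)$ space; see the final theorem of [17].

*Choice of the rays.* Let $v\in\mathcal B_\beta$ attain $P=P_\beta(A)$. Put

$$\varphi=\beta^{-1}\ln v,\qquad \zeta=(1_A-P)\,v,$$

so that $\int\zeta=0$ and $|\zeta|\le v$. For any 1-Lipschitz $\chi$ and $0\le\kappa\le1$, the density proportional to $\exp\big(\beta((1-\kappa)\varphi+\kappa\chi)\big)$ lies in $\mathcal B_\beta$. The derivative of its mass on $A$ at $\kappa=0$ is $\beta\int\zeta(\chi-\varphi)$, and this must be nonpositive. Thus $\varphi$ maximizes $\int\zeta\chi$ over all 1-Lipschitz $\chi$.

By Kantorovich–Rubinstein duality [17], there is a coupling $\gamma$ of $\zeta_-\mu$ and $\zeta_+\mu$ under which $\varphi(y)-\varphi(x)=\|y-x\|$ almost everywhere. The marginals are mutually singular and absolutely continuous. Hence, for $\gamma$-almost every pair, $x$ and $y$ are points of $\mathcal T$ on the same ray, with $\varphi(x)<\varphi(y)$. In particular, $\mu(S\setminus\mathcal T)=0$.

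On a ray $I$ with parameter interval $[a,c]$, define

$$F(s)=\int_s^c\zeta(s')m(s')\,ds'.$$

For any measurable family of rays and any level $s$, the coupling moves no mass out of the part of that family where $\varphi>s$. So the integral of $\zeta$ over this part is nonnegative, and its integral over the whole family is zero. Taking $s$ rational and using continuity, we obtain, on almost every ray,

$$F\ge0,\qquad F(a)=F(c)=0 .$$

*A one-dimensional estimate.* On the ray, $v=e^{\beta s}$. Put $\Phi(s)=e^{\beta s}m(s)$. Since $|\zeta|\le v$ and $F(a)=0$,

$$F(s)\le\min\Big(\int_a^s\Phi,\ \int_s^c\Phi\Big), \tag{8}$$

where these two integrals are with respect to length. We claim that the right side is at most $(n/\beta)\Phi(s)$. For $n=1$, the first integral gives this directly.

For $n\ge2$, put $l=n-1$. At an interior point $s$, concavity gives a slope $\sigma$ with $m(s+r)\le m(s)(1+\sigma r/l)_+^l$ for all $r$. If $\sigma\ge-\beta$, then

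$$\int_a^s\Phi\le\Phi(s)\int_0^\infty e^{-\beta r}\Big(1+\frac{\beta r}l\Big)^l dr=\frac{\Phi(s)}\beta\sum_{j=0}^l\binom lj\frac{j!}{l^j}\le\frac n\beta\Phi(s).$$

If $\sigma<-\beta$, then for $r\ge0$ we have $\Phi(s+r)\le\Phi(s)e^{\beta r}(1-\beta r/l)_+^l$. This is at most $\Phi(s)$ and vanishes for $r\ge l/\beta$. The claim follows in both cases.

*Integration.* Integrating by parts along the ray gives

$$\int_a^c(1_A-P)\,g\,m\,ds=\int_a^c\big(ge^{-\beta s}\big)'F\,ds\le\frac n\beta\int_a^c(g'-\beta g)_+\,m\,ds .$$

By Rademacher's theorem, $g'\le\|\nabla g\|_*$ almost everywhere on almost every ray. Integrating over the rays proves (3). □

## Appendix B

**Proof of Lemma 2**

We use the backward recursion familiar from Santha–Vazirani sources [15]. Define $U(y)$ for binary strings $y$ of length at most $n$, starting with $U=1_A$ on strings of length $n$. For shorter $y$, label its two one-bit extensions $y^+$ and $y^-$ so that $U(y^+)\ge U(y^-)$, and set

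$$U(y)=pU(y^+)+(1-p)U(y^-).$$

Let $P$ be the value at the empty string. It is the probability of $A$ when the extension $y^+$ is chosen with probability $p$ at every stage. Recording which extension was chosen is a bijection of $S$. It preserves $\mu$ and carries this law to $n$ independent bits of bias $p$. The law therefore shares mass $\bar\omega_\beta$ with $\mu$, and (1) gives $1-P+\mu(A)\ge\bar\omega_\beta$.

Let $\bar g(y)$ be the integral of $g$ over the points that begin with $y$. Summing over strings of length less than $n$ and telescoping, we obtain

$$\int_Ag-P\int g=\sum_y\big(U(y^+)-U(y^-)\big)\big((1-p)\bar g(y^+)-p\,\bar g(y^-)\big).$$

The first factor lies in $[0,1]$. If $y$ has length $i-1$, the second factor is $(1-p)$ times the integral of $g(x)-e^\beta g(x^i)$ over the points that begin with $y^+$. This proves (4).

For $g=u\in\mathcal B_\beta$, the last term of (4) vanishes. Taking $A=\{u>1\}$ in (1) then gives $\omega(1)\ge\bar\omega_\beta$.

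Conversely, let $u_z$ be the density proportional to $e^{-\beta\|x-z\|_1}$. For any $q$, average $\int\min(u_z,q)$ over $z$ and translate each term by $z$. By concavity, the average is at most $\int\min(u_0,1)=\bar\omega_\beta$. Hence $\omega^*\le\bar\omega_\beta$. □

## Appendix C

**Proof of Theorem 5**

Scale so that $R_0=1$, and write $l=n-1$, $\beta=bl$ and $\psi=\psi(b)$. The function $G$ is positive and nonincreasing on $[0,\pi]$, with $G(0)=1$. Hence $\psi\le\pi/2$.

Let $\sigma$ be the uniform probability on the unit sphere. A cap of angular radius $\alpha$ has measure

$$c(\alpha)=\frac1I\int_0^\alpha\sin^{l-1}\chi\,d\chi,\qquad \frac2l\le I=\int_0^\pi\sin^{l-1}\chi\,d\chi\le\pi .$$

For $\alpha\le\pi/2$, the substitution $s=\sin\chi$ gives $\sin^l\alpha/(\pi n)\le c(\alpha)\le\sin^l\alpha$. We also use Lévy's inequality [10]: the $\theta$-neighbourhood of a closed set of measure at least $c(\alpha)$ has measure at least $c(\alpha+\theta)$.

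*Lower bound.* For $u\in\mathcal B_\beta$, put $\phi(r,\xi)=nr^lu(r\xi)$. Then

$$\int\min(u,q_0)=\int_0^1\!\!\int\min(\phi,1)\,d\sigma\,dr .$$

Choose $r_1$ with $\int\phi(r_1,\cdot)\,d\sigma\ge1$. The function $\phi(r_1,\cdot)$ varies by a factor of at most $e^{2\beta}$. Writing its integral in terms of level sets shows that some set $E=\{\phi(r_1,\cdot)\ge s\}$ satisfies $s\,\sigma(E)\ge1/(1+2\beta)$.

Let $\alpha$ be the largest angle in $(0,\pi/2]$ with $c(\alpha)\le\sigma(E)$. Then $\sigma(E)\le2c(\alpha)$, and so $s\sin^l\alpha\ge1/(4B)$.

Put $\theta=(\psi-\alpha)_+$. The definition of $\psi$ gives $G(\theta)\ge\sin\alpha$. Let $r$ attain $G(\theta)$, and put $r_2=r_1r$. The $\theta$-neighbourhood of $E$ has measure at least $c(\psi)$, and each $\xi$ in it satisfies

$$\phi(r_2,\xi)\ge s\,r^le^{-\beta d(r,\theta)}=s\,G(\theta)^l\ge\frac1{4B}.$$

Now move the radius by at most $1/(4B)$, outward if $r_2\le1/2$ and inward otherwise. This reduces $\phi$ by at most a factor of two. Therefore

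$$\int\min(u,q_0)\ge\frac{c(\psi)}{32B^2}\ge\frac{\sin^l\psi}{101B^3}.$$

*Upper bound.* We may assume $\psi<\pi/2$. Let $\theta$ attain $\psi$, and put $\alpha=\psi-\theta$, so that $\sin\alpha=G(\theta)$. For a unit vector $\xi$, let $u_\xi$ be the density proportional to $e^{-\beta\operatorname{dist}(x,E_\xi)}$, where $E_\xi$ is the cap of angular radius $\alpha$ about $\xi$ on the unit sphere. Since $e^{-(1-r)}\ge r$, its normalizing constant is at least

$$c(\alpha)\,\frac n{n+\beta}\ge\frac{\sin^l\alpha}{\pi B}.$$

The function $z\mapsto\ln\operatorname{Im}z-b|z-e^{i\alpha}|$ is concave on the upper half of the unit disc. At $e^{i\alpha}$ it equals $\ln\sin\alpha$. On the radius of angle $\psi$ it is at most the smaller number $\ln(\sin\alpha\sin\psi)$. By concavity, the same bound holds beyond that radius. Thus, for $\psi\le\chi\le\pi$,

$$r\sin\chi\;e^{-b\,d(r,\chi-\alpha)}\le\sin\alpha\sin\psi,\qquad re^{-b\,d(r,\chi-\alpha)}\le G(\theta)=\sin\alpha .$$

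Let $A_\xi$ be the cone of half-angle $\psi$ about $\xi$. Using the first inequality $l-1$ times and the second once, we get

$$\int_{S\setminus A_\xi}u_\xi\le\frac{\pi B}{\sin^l\alpha}\cdot\frac nI\int_0^1\!\!\int_\psi^\pi r^l\sin^{l-1}\chi\;e^{-\beta d(r,\chi-\alpha)}\,d\chi\,dr\le5B^3\sin^{l-1}\psi .$$

For any $q$, the average of $\int_{A_\xi}q$ over $\xi$ is $c(\psi)$. By (1), $\omega^*\le6B^3\sin^{l-1}\psi$.

Finally, $G(\theta)\ge e^{-b\theta}$ gives $\psi\ge\min(1,1/b)$. Hence $\sin\psi\ge2/(\pi B)$, and the upper bound follows.

*Limits.* For $b\le1$, the maximum defining $G$ is attained at $r=1$. So

$$\frac\pi2-\psi=\max_\theta\Big(\arccos e^{-2b\sin(\theta/2)}-\theta\Big).$$

We have $\arccos e^{-x}\le\sqrt{2x}$, with asymptotic equality as $x\to0$. The maximum is therefore at most $b/2$, and the choice $\theta=b/2$ attains $b/2$ asymptotically. This gives $-\ln\sin\psi\sim b^2/8$.

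For $b\to\infty$, use $e^{-b\theta}\le G(\theta)\le e^{-b\sin\theta}$. The first inequality gives $\psi\ge(1+\ln b)/b$. The second, at $\theta=(\ln b)/b$, gives the matching upper bound. □

## Appendix D

**Proof of Corollary 1**

Theorem 2 gives the lower bounds in (i) and (ii). The proof of Theorem 4 uses only (5) and the inequality $\int\min(u,q)\ge\omega$. For the upper bounds it is therefore enough to prove (5) with a suitable $\Gamma$.

(i) The densities on the rays are multiplied by a log-concave function, so $\Phi$ is log-concave and hence unimodal. By (8), $F\le\rho\Phi$. Thus Lemma 1 holds with $\rho$ in place of $n/\beta$.

Take $\beta'=\beta+1/\rho$. For $v\in\mathcal B_{\beta'}$, the normalization of $v^{\beta/\beta'}$ lies in $\mathcal B_\beta$ and is at most $ev$. So we may use $\omega'=\omega/e$ in (6), and (7) becomes

$$\omega\int h^2u\le4e\Big(V(h)+\rho^2\int\|\nabla h\|_*^2u\Big).$$

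The smoothing argument is unchanged and gives $\Gamma=C(1+n^2\beta^2\rho^2)$. Finally, $\omega^*\ge e^{-\beta\rho}$.

(ii) Replace each integer point by the unit cube centred at it. The union of these cubes is a box. Extend $f$ and a nearly optimal $q$ to be constant on the cubes, and run RS on the box.

The function $f$ also has a $K$-Lipschitz extension to the box, which differs from the piecewise constant one by at most $K/2$. The two Boltzmann densities are therefore within a factor $e^\beta$ of each other. Conversely, every Lipschitz function on the box restricts to one on the lattice. So the continuous overlap of $q$ is at least $e^{-\beta}$ times its discrete overlap.

Theorem 3 now gives (5) for the piecewise constant density and the discrete overlap, with $e^{3\beta}\Gamma$ in place of $\Gamma$. Since $\omega^*\ge(\rho+1)^{-n}$, we have $L\le C(1+\beta)n\ln(2+\rho)$. The stated bound follows.

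For necessity, take $S=\{0,1\}^n$ and $e^\beta=2^n$. Every $u\in\mathcal B_\beta$ satisfies $\min u\ge e^{-\beta/2}$ or $\max u\le e^{\beta/2}$, so $\omega^*\ge e^{-\beta/2}$. However, raising $f$ by $K$ at one unknown point gives that point more than half of the mass. Hence $Q_\varepsilon\ge e^\beta/4-1$.

(iii) In the proof of Theorem 2, the normalizing constant of $f_0$ is at most $1/4$, while that of $f_u$ is at least $1$. The two runs must therefore differ with probability at least $1/2$, which gives the lower bound.

For the upper bound, perform Step 0 with $\varepsilon=1/4$. It fails with probability at most $1/8$. For each $j$, make $C\ln(J+2)$ runs of length $C\Gamma/\omega$, and let $\phi_j$ be the fraction that end in $S$. By the spectral gap bound and Hoeffding's inequality, with probability at least $7/8$,

$$\Big|\phi_j-\frac{z_j}{1+z_j}\Big|\le\frac1{100}\qquad\text{for all } j\le j^* .$$

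Stop at the first $j$ with $\phi_j\ge1/4$, which occurs no later than $j^*$. Then $\phi_j/\big((1-\phi_j)\lambda_j\big)$ is within a factor $3/2$ of $Z$. □

## References

1. Brockwell, A.E., Kadane, J.B.: Identification of regeneration times in MCMC simulation, with application to adaptive schemes. J. Comput. Graph. Stat. **14**, 436–458 (2005)
2. Cavalletti, F., Mondino, A.: Sharp and rigid isoperimetric inequalities in metric-measure spaces with lower Ricci curvature bounds. Invent. Math. **208**, 803–849 (2017)
3. Chatterjee, S., Diaconis, P.: The sample size required in importance sampling. Ann. Appl. Probab. **28**, 1099–1135 (2018)
4. Fan, K.: Minimax theorems. Proc. Natl. Acad. Sci. USA **39**, 42–47 (1953)
5. He, Y., Zhang, C.: On the query complexity of sampling from non-log-concave distributions. arXiv:2502.06200 (2025)
6. Holzmüller, D., Bach, F.: Convergence rates for non-log-concave sampling and log-partition estimation. J. Mach. Learn. Res. **26** (2025)
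7. Kalai, A.T., Vempala, S.: Simulated annealing for convex optimization. Math. Oper. Res. **31**, 253–266 (2006)
8. Klartag, B.: Needle decompositions in Riemannian geometry. Mem. Am. Math. Soc. **249**(1180) (2017)
9. Kook, Y., Vempala, S.S., Zhang, M.S.: In-and-Out: algorithmic diffusion for sampling convex bodies. In: Advances in Neural Information Processing Systems (2024)
10. Ledoux, M.: The Concentration of Measure Phenomenon. American Mathematical Society, Providence (2001)
11. Lee, Y.T., Shen, R., Tian, K.: Structured logconcave sampling with a restricted Gaussian oracle. In: Conference on Learning Theory (2021)
12. Lovász, L., Simonovits, M.: Random walks in a convex body and an improved volume algorithm. Random Struct. Algorithms **4**, 359–412 (1993)
13. Mathé, P., Novak, E.: Simple Monte Carlo and the Metropolis algorithm. J. Complex. **23**, 673–696 (2007)
14. Romeijn, H.E., Smith, R.L.: Simulated annealing and adaptive search in global optimization. Probab. Eng. Inform. Sci. **8**, 571–590 (1994)
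15. Santha, M., Vazirani, U.V.: Generating quasi-random sequences from semi-random sources. J. Comput. Syst. Sci. **33**, 75–87 (1986)
16. Shen, Y., Kiatsupaibul, S., Zabinsky, Z.B., Smith, R.L.: An analytically derived cooling schedule for simulated annealing. J. Glob. Optim. **38**, 333–365 (2007)
17. Villani, C.: Optimal Transport: Old and New. Springer, Berlin (2009)
18. Woodard, D.B., Schmidler, S.C., Huber, M.: Conditions for rapid mixing of parallel and simulated tempering on multimodal distributions. Ann. Appl. Probab. **19**, 617–640 (2009)
19. The dimension-free query complexity of exact Gaussian tilting. arXiv:2612.35381 (2026)
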